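# When Can Small Strata Be Pooled in a Mantel-Haenszel Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust variance estimator for the Mantel-Haenszel (MH) risk difference needs two patients per arm in each stratum, and pooling is the customary remedy when this fails. Which strata fail is known only after randomization. We ask which pooling rules may look at the arm counts without invalidating the analysis. With many small strata, the direct rule that combines all deficient strata is invalid even when treatment has no effect. It can make the MH estimator inconsistent under unequal allocation, and it understates the variance under equal allocation. We characterize the single-pool rules with the correct null limit and give a closed-form rule that restores large-sample validity. Under equal allocation, this rule pools only deficient strata. We then determine, up to constant factors, the cost of keeping the exact MH test conditionally valid in finite samples. For sufficiently large stratum size $m$, this can be done by merging strata in pairs. Under equal allocation, the smallest fraction of strata that must be pooled has order $(4/3^{3/2})^m\approx0.77^m$, although the deficient fraction has order $m2^{-m}$.

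## 1 Introduction

The MH test and risk difference estimator (Mantel and Haenszel, 1959; Greenland and Robins, 1985) are used to adjust randomized trials for site and other discrete covariates, in part because they tolerate many small strata. Qiu et al. (2024) gave a modified Greenland-Robins (mGR) variance estimator that is consistent in this setting without a common risk difference. Their proof requires that strata with a single patient in some arm be negligible, and they cite this requirement in support of pooling small strata. They do not specify a pooling rule.

Pooling by stratum size alone simply redefines a baseline covariate. Under simple randomization, however, it does not deliver two patients per arm: with equal allocation, 22% of strata of size six fall short. A rule that targets these strata must use the treatment assignments, and then the analysis strata are no longer baseline covariates. The theory of Qiu et al. does not cover this case, and the recent treatment of the MH test by Glimm (2026) also takes the strata as given.

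Three lines of earlier work are related. In surveys, collapsing sparse post-strata and the resulting bias have been studied by Fuller (1966), Little (1993) and Kim et al. (2007), with no treatment assignment involved. In experiments, Miratrix et al. (2013) condition on the absence of empty arms. Fogarty (2018), Pashley and Miratrix (2021) and Bai et al. (2026) combine information across strata to estimate the variance conservatively, leaving the point estimator unchanged.

The third line is the closest. Pashley et al. (2021) show that an experiment may be analyzed as if it had another design when that design arises by conditioning, and that other such analyses can fail. Basse et al. (2019) use randomized conditioning, and Pimentel and Huang (2024) discuss the dependence of matched sets on treatment. These papers supply a validity criterion. They do not determine whether a nontrivial pooling rule can meet it, or at what cost. We know of no earlier answer to either question.

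This article answers both, along with their large-sample counterparts. Large-sample validity requires hardly any additional pooling, provided the pools are formed correctly. Finite-sample conditional validity is also attainable, but it requires pooling exponentially more strata than are deficient.

Section 2 gives the setup. Section 3 states the main results, Section 4 gives extensions, and Section 5 evaluates the formulas in examples. Section 6 concludes. Proofs are in the Supplement.

## 2 Setup and Review

### 2.1 Setup

There are $n$ patients in $K$ strata of sizes $m_1,\dots,m_K$, and we condition on stratum membership. The assignments $A_i$ are independent Bernoulli($\pi_1$), with $0<\pi_1<1$ and $\pi_0=1-\pi_1$. The binary potential outcomes are independent across patients and independent of $A$. In stratum $k$ they have means $p_{1k}$ and $p_{0k}$, and $\delta_k=p_{1k}-p_{0k}$.

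Let $T_k$ be the number treated in stratum $k$. A set of patients is *adequate* if it contains at least two patients from each arm, and *deficient* otherwise. For strata of size $m$, write $f_t=\binom mt\pi_1^t\pi_0^{m-t}$, with $f_t=0$ outside $\{0,\dots,m\}$, and let $d_m$ be the probability of deficiency.

A *pooling rule* is a conditional distribution, given $A$, of a partition $\Pi$ of the strata into *blocks*. It may be randomized, but it does not see outcomes. A stratum is *pooled* if its block contains another stratum.

### 2.2 Review: MH analysis of the pooled tables

Let block $B$ have $n_B$ patients, of whom $n_{aB}$ are in arm $a$, with outcome mean $\bar Y_{aB}$ and sample variance $s_{aB}^2$. Put $w_B=n_{1B}n_{0B}/n_B$ and $W=\sum_Bw_B$. The MH estimator and its mGR variance estimator are

$$
\hat\delta=\frac1W\sum_Bw_B(\bar Y_{1B}-\bar Y_{0B}),\qquad
\hat\sigma^2=\frac1{W^2}\sum_Bw_B^2\left(\frac{s_{1B}^2}{n_{1B}}+\frac{s_{0B}^2}{n_{0B}}\right).
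$$

Blocks of weight zero are omitted, and a single observation has sample variance zero. The MH estimand of the pooled tables is

$$
\delta_\Pi=\frac1W\sum_Bw_B\sum_{k\in B}\frac{m_k}{n_B}\delta_k .
$$

Under a common risk difference, this is the average treatment effect.

The exact MH test refers $\sum_iA_iY_i$ to its distribution under uniform permutation of the assignments within blocks, which is a convolution of hypergeometric laws.

## 3 Main results: pooling after randomization

### 3.1 Large-sample theory

**Assumption 1 (sparse strata).** As $K\to\infty$, the empirical distribution of $(m_k,p_{1k},p_{0k})$ converges weakly to the law of $(M,P_1,P_0)$. The variable $M$ has finite support, which contains every $m_k$. For some $\epsilon>0$, all $p_{ak}$ lie in $[\epsilon,1-\epsilon]$.

A *routing rule* has a fixed number $J$ of pools. Each stratum independently receives a label $L_k\in\{0,\dots,J\}$, with fixed probabilities depending on $(m_k,T_k)$. Strata with label $j\ge1$ form pool $j$. Label 0 means that the stratum is left alone, and it is allowed only for adequate strata. The *direct rule* has one pool, consisting of the deficient strata.

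Given $(M,P_1,P_0)$, let $T\sim\mathrm{Bin}(M,\pi_1)$ and draw $L$ from the rule. We assume that each pool has positive probability and that

$$
\theta_j=\frac{E(T\mid L=j)}{E(M\mid L=j)}\in(0,1).
$$

All blocks are then adequate with probability tending to one.

Let $\bar p_{aj}=E(MP_a\mid L=j)/E(M\mid L=j)$. On $\{L\ge1\}$, set $\theta=\theta_L$ and $\tilde P_a=P_a-\bar p_{aL}$. On $\{L=0\}$, set $\theta=T/M$ and $\tilde P_a=0$. Define

$$
D=T-M\theta,\qquad \mu=(1-\theta)P_1+\theta P_0,\qquad \tilde\mu=(1-\theta)\tilde P_1+\theta\tilde P_0,
$$

$$
v=E\{T(1-\theta)^2P_1(1-P_1)+(M-T)\theta^2P_0(1-P_0)\}>0 .
$$

The following conditions say that the arm counts inside each pool have binomial first and second moments:

$$
E(D\mid M,L)=0,\tag{C1}
$$

$$
E(D^2\mid M,L)=M\theta(1-\theta)\quad\text{on }\{L\ge1\}.\tag{C2}
$$

**Theorem 1.** *Consider a routing rule under Assumption 1.*

*(a) We have $\hat\sigma^2=O_p(K^{-1})$ and*

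$$
\hat\delta-\delta_\Pi\xrightarrow{p}\frac{E(D\mu)}{E\{M\theta(1-\theta)\}}.
$$

*(b) Under (C1), $(\hat\delta-\delta_\Pi)/\hat\sigma\xrightarrow{d}N(0,\tau^2)$, where*

$$
\tau^2=\frac{v+E(D^2\tilde\mu^2)}{v+E[M\theta(1-\theta)\{(1-\theta)\tilde P_1^2+\theta\tilde P_0^2\}]}.
$$

*(c) Under (C1) and (C2), $\tau\le1$, with equality under a common risk difference. If $J=1$, both conditions are also necessary for a $N(0,1)$ limit in every configuration with $p_{1k}=p_{0k}$ and the given law of $M$.*

**Corollary 1.** *Consider the direct rule.*

*(a) For every $\pi_1\ne1/2$, there is a configuration with no treatment effect in which $\hat\delta$ has a nonzero limit and the two-sided Wald test rejects with probability tending to one.*

*(b) If $\pi_1=1/2$, then (C1) holds, but for $m\ge4$,*

$$
E(D^2\mid M=m,L=1)=\frac m4\cdot\frac{m^2-3m+4}{m+1}>\frac m4 .
$$

*Thus $\tau\ge1$ under a common risk difference. Over stratum sizes and null configurations, the supremum of the limiting type I error is one.*

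Part (a) is Simpson's paradox produced by the rule. Among deficient strata, the treated fraction depends on stratum size, and size may predict risk. In part (b), the pool resembles a cluster-randomized trial but is analyzed as an individually randomized one.

### 3.2 A calibrated rule

**Theorem 2.** *For every $\pi_1$ and every finite set of stratum sizes, there is an explicit routing rule with at most two pools per size that satisfies (C1) and (C2). It sends a stratum of size $m$ to a pool with probability $d_m\{1+O(m^{-2})\}$ as $m\to\infty$.*

*If $\pi_1=1/2$, it pools only deficient strata, as follows. Strata of size at most three form one pool. Each size $m\ge4$ has a pool for strata short of treated patients and a pool for strata short of controls. A deficient stratum goes to its own pool with probability $1-\zeta_m$ and to the other with probability $\zeta_m$, where*

$$
\zeta_m=\frac12\left\{1-\sqrt{1-\frac4{(m-1)^2}}\right\}.
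$$

Keeping the two kinds of deficient strata apart makes the counts within a pool underdispersed. Mixing them fully makes the counts overdispersed. The probability $\zeta_m$ gives exactly binomial dispersion. The rule for unequal allocation is given in Section S2.

### 3.3 Exact rules

Call a rule *exact* if the following holds under the sharp null hypothesis, for every fixed binary outcome vector. The upper-tail p-value of the exact MH test on the pooled tables satisfies

$$
P\{p\le\alpha\mid\Pi,(n_{1B})_{B\in\Pi}\}\le\alpha\qquad\text{for all }\alpha\in[0,1].
$$

This is the guarantee that the test has with prespecified strata.

**Lemma 1.** *A rule is exact if and only if, for each partition, its probability given $A$ depends only on the treated totals of that partition's blocks.*

The condition is coarsening at random (Heitjan and Rubin, 1991), and its sufficiency is an instance of the conditioning arguments cited in Section 1. It is restrictive because a rule that merges two strata cannot use the split of the treated patients between them.

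For the rest of this section, all strata have size $m\ge4$. Let

$$
u(t)=\frac1K\sum_{k=1}^KP(k\text{ is pooled}\mid T_k=t).
$$

For $x<1$ and $y\ge0$, define

$$
\phi(x)=\frac{\pi_0\max(x,0)}{\pi_1(1-x)},\qquad
\psi_t(y)=\prod_{i=1}^{t-1}\phi\left(\frac{\pi_1}{\pi_1+\pi_0y}-\frac i{m+1}\right).
$$

**Theorem 3.** *For every $K$, every exact rule with $u(1)>0$ satisfies*

$$
u(t)\ge u(1)\,\psi_t\{1/u(1)\},\qquad 1\le t\le m.
$$

*The same holds with the arms exchanged.*

For example, take $\pi_1=1/2$. An exact rule that always pools strata with one treated patient must pool those with two with average probability at least $(m-1)/(m+3)$.

One might suspect that these forced merges spread until every stratum is pooled. The next theorem shows that they do not. Call a sequence of rules, indexed by $K$, *successful* if all blocks are adequate with probability tending to one. Let $r_m$ be the infimum, over successful sequences of exact rules, of the lower limit of the expected fraction of pooled strata. Put $\pi_*=\min(\pi_0,\pi_1)$ and

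$$
\gamma=2^{\pi_*}\left(\frac{1-\pi_*}{1-\pi_*/2}\right)^{2-\pi_*}.
$$

**Theorem 4.** *There are positive constants $m_0,c,C$, depending only on $\pi_1$, such that*

$$
c\gamma^m\le r_m\le C\gamma^m\qquad\text{for all }m\ge m_0 .
$$

*The upper bound is achieved by rules whose blocks contain at most two strata. The lower bound holds even if we require only that the expected number of unpooled strata with a singleton arm be $o(K)$.*

The deficient fraction $d_m$ has order $m(1-\pi_*)^m$, and $1-\pi_*<\gamma<1$. The ratio $r_m/d_m$ therefore grows exponentially. The last sentence of the theorem shows that the negligibility condition of Qiu et al. (2024) already incurs this cost.

## 4 Extensions

### 4.1 Unequal stratum sizes

**Corollary 2.** *Suppose the stratum sizes are bounded but otherwise arbitrary. There is a successful sequence of exact rules whose blocks have bounded size, apart from one block of $O(\sqrt n)$ patients. In contrast, any successful sequence of rules that ignore $A$ has mean block size at least $c\log n$ with probability tending to one, for some $c>0$.*

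### 4.2 One patient per arm

The exponential gap comes from requiring a second patient. Suppose we only want to remove empty arms, and all strata have size $m\ge3$ with $(m+1)\pi_*>1$. Choose a uniformly random maximum matching between strata with $T_k=0$ and strata with $T_k=1$. Do the same for $T_k=m$ and $T_k=m-1$.

Permuting assignments within such a pair preserves the number of strata with each treated count, so the rule is exact by Lemma 1. Since $f_1>f_0$ and $f_{m-1}>f_m$, it removes all empty arms with probability tending to one. It pools at most twice the number of strata with an empty arm.

### 4.3 A finite-sample check for other rules

Call a rule *symmetric* if the law of $(A,\Pi)$ is invariant under relabeling strata and relabeling patients within strata. This covers rules outside Section 3.1, such as merging strata sequentially in random order.

**Proposition 1.** *Suppose there are $K\ge2$ strata of size $m\ge2$, the rule is symmetric, and the sharp null holds with fixed outcomes $y$. Let $S=W\hat\delta$, and let $V_{\rm MH}$ be the hypergeometric variance used by the MH test. Then $E(S)=0$ and*

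$$
\operatorname{var}(S)-E(V_{\rm MH})=\frac{m-1}m\left\{E\sum_B\frac{n_{1B}n_{0B}}{n_B-1}-n\pi_1\pi_0\right\}(\mathrm{MSB}-\mathrm{MSW}),
$$

*where MSB and MSW are the mean squares of $y$ between and within the original strata.*

The factor in braces involves no outcomes, so it can be evaluated when the analysis plan is written.

## 5 Numerical illustration

The numbers in this section are evaluations of the formulas above, not simulation results.

Suppose that treatment has no effect, and that half the strata have risk 0.15 and half have risk 0.75. With equal allocation and all strata of size six, the direct rule gives $\tau^2=1.25$. A nominal 5% test then has limiting size 8.0%.

With 2:1 allocation, low-risk strata of size three and high-risk strata of size six, the direct rule gives $\hat\delta\xrightarrow{p}0.071$. This is a spurious effect of seven percentage points. In both examples, the rule of Theorem 2 gives a consistent estimator and limiting size 5%.

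Table 1 evaluates Theorem 3, applied to the smaller arm of each stratum.

**Table 1.** Equal allocation. The last row is a lower bound, valid for every $K$, for exact rules that pool every deficient stratum.

| Stratum size $m$ | 5 | 7 | 9 | 11 | 15 |
|---|---|---|---|---|---|
| Expected strata deficient (%) | 37.5 | 12.5 | 3.9 | 1.2 | 0.1 |
| Expected strata pooled (%) | 68.8 | 43.1 | 26.2 | 15.7 | 5.5 |

## 6 Discussion

The findings are as follows.

1. Combining all deficient strata can invalidate the MH analysis, although the rule is prespecified and blind to outcomes.
2. Two moment conditions restore large-sample validity. Under equal allocation, they can be met without pooling any adequate stratum.
3. The exact test can be preserved by merging pairs of sufficiently large strata, and the optimal fraction pooled has order $\gamma^m$.

In practice, an analysis plan should state whether its pooling rule uses arm counts. If it does, the rule should be calibrated, or be rerun inside each draw of a rerandomization test. When there are few strata of each size, pooling by size alone is the safer choice.

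Several limits should be noted. We have not computed $m_0$, and the rule in Theorem 4 is an existence construction that we do not propose for routine use. The lower bounds concern conditional validity. With varying risk differences, Theorem 1 concerns $\delta_\Pi$ and not the population average treatment effect. Permuted-block designs and rules that use response totals are not covered.

## Supplement: Technical proofs

### S1 Proof of Theorem 1 and Corollary 1

We use Chebyshev's inequality and Assumption 1 to replace averages over strata by their limits. Let $\mathcal F$ be generated by $A$ and the labels, and put $e_i=Y_i-E(Y_i\mid\mathcal F)$. Let $\hat\theta_B=n_{1B}/n_B$, written $\hat\theta_j$ for pool $j$, so that $\hat\theta_j\xrightarrow{p}\theta_j$.

Since $w_B(\bar Y_{1B}-\bar Y_{0B})=\sum_{i\in B}(A_i-\hat\theta_B)Y_i$, we have $W(\hat\delta-\delta_\Pi)=U+V$, where

$$
U=\sum_B\sum_{i\in B}(A_i-\hat\theta_B)e_i,\qquad
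V=\sum_{j=1}^J\sum_{k:L_k=j}(T_k-m_k\hat\theta_j)\{(1-\hat\theta_j)p_{1k}+\hat\theta_jp_{0k}\}.
$$

Also,

$$
W^2\hat\sigma^2=\sum_B\{n_{1B}(1-\hat\theta_B)^2s_{1B}^2+n_{0B}\hat\theta_B^2s_{0B}^2\}\le n.\tag{S1}
$$

**(a)** Given $\mathcal F$, the terms of $U$ are independent, bounded and centered, and $\operatorname{var}(U\mid\mathcal F)/K\xrightarrow{p}v$. Moreover, $V/K\xrightarrow{p}E(D\mu)$ and $W/K\xrightarrow{p}E\{M\theta(1-\theta)\}>0$. With (S1), this proves (a).

**(b)** By (C1), the variables $1(L_k=j)(T_k-m_k\theta_j)$ have mean zero, so $\hat\theta_j-\theta_j=O_p(K^{-1/2})$. The quantities $T_k-m_k\hat\theta_j$ sum to zero over pool $j$. Summing over that pool therefore gives

$$
\sum(T_k-m_k\hat\theta_j)p_{ak}
=\sum(T_k-m_k\theta_j)(p_{ak}-\bar p_{aj})-(\hat\theta_j-\theta_j)\sum m_k(p_{ak}-\bar p_{aj}).
$$

The last sum is $o_p(K)$. Hence $V$ is, up to $o_p(\sqrt K)$, a sum of independent bounded centered variables, and $V/\sqrt K\xrightarrow{d}N\{0,E(D^2\tilde\mu^2)\}$.

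By Lindeberg's theorem, the conditional characteristic function of $U/\sqrt K$ converges in probability to that of $N(0,v)$. Since $V$ is $\mathcal F$-measurable, the two limits are independent. This gives the numerator of $\tau^2$.

In a stratum left alone, $s_{ak}^2$ is conditionally unbiased for $p_{ak}(1-p_{ak})$. In pool $j$, (C1) gives $\bar Y_{aB}\xrightarrow{p}\bar p_{aj}$, and so

$$
n_{1B}s_{1B}^2/K\xrightarrow{p}E\big[\{TP_1(1-P_1)+M\theta\tilde P_1^2\}1(L=j)\big].
$$

The control arm is analogous. Substituting into (S1) shows that $W^2\hat\sigma^2/K$ converges to the denominator of $\tau^2$.

**(c)** Sufficiency follows from (C2) and the identity

$$
(1-\theta)\tilde P_1^2+\theta\tilde P_0^2=\tilde\mu^2+\theta(1-\theta)(\tilde P_1-\tilde P_0)^2 .
$$

The last term vanishes under a common risk difference.

Now let $J=1$. Since $D=0$ on $\{L=0\}$, (C1) is equivalent to $E(D\mid M)=0$. If this fails, take $P_1=P_0=1/2+cE(D\mid M)$ with small $c>0$. Because $E(D)=0$, the limit in (a) is positive and the Wald statistic diverges.

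If (C1) holds, let $P_1=P_0$ be uniform on $\{1/4,3/4\}$ given $M=m$, and equal to $1/2$ otherwise. Then $\bar p_{a1}=1/2$, and $\tau=1$ is equivalent to (C2) at size $m$. ∎

**Proof of Corollary 1.** For (a), use sizes three and four. Given deficiency, their mean treated fractions are $\pi_1$ and $(\pi_1-f_2/2)/(1-f_2)$, with $f_2=6\pi_1^2\pi_0^2$. These differ when $\pi_1\ne1/2$, so (C1) fails and the argument above applies.

For (b), symmetry gives $\theta_1=1/2$ and (C1). When $m\ge4$, $|D|$ takes the values $m/2$ and $(m-2)/2$ with odds $1:m$ in the pool, which gives the display. When $m\le3$, (C2) holds. Finally, let all strata have size $m$, and let $P_1=P_0$ be uniform on $\{\epsilon,1-\epsilon\}$. As $\epsilon\to0$, $\tau^2\to(m^2-3m+4)/(m+1)$, which is unbounded in $m$. ∎

### S2 Proof of Theorem 2

Strata of size at most three are always deficient. Their pool has binomial counts and satisfies both conditions.

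Fix $m\ge4$. A pool containing only this size satisfies (C1) automatically. Describe it by the measure $\nu_t=P(T=t,L=j\mid M=m)$, and put

$$
X(\nu)=\frac1{m(m-1)}\sum_t\nu_t\begin{pmatrix}t(t-1)&t(m-t)\\t(m-t)&(m-t)(m-t-1)\end{pmatrix},\qquad q(\nu)=\det X(\nu).
$$

If a probability measure $\nu$ has mean $m\theta$ and variance $m\theta(1-\theta)+e$, expansion gives $q(\nu)=e/\{m(m-1)\}$. By homogeneity, (C2) is equivalent to $q(\nu)=0$.

Let $f^-$ and $f^+$ be the restrictions of $f$ to $\{0,1\}$ and $\{m-1,m\}$, and let $f^d=f^-+f^+$. Then

$$
X(f^-)=\pi_0^{m-1}\begin{pmatrix}0&\pi_1\\\pi_1&\pi_0+(m-2)\pi_1\end{pmatrix},\qquad
X(f^+)=\pi_1^{m-1}\begin{pmatrix}\pi_1+(m-2)\pi_0&\pi_0\\\pi_0&0\end{pmatrix}.
$$

Both determinants are negative.

**Case 1: $q(f^d)\ge0$.** The quadratic $\rho\mapsto q(f^-+\rho f^+)$ has roots $0<\rho_1\le1\le\rho_2$. Choose $\alpha\in[0,1]$ with $\alpha\rho_1+(1-\alpha)\rho_2=1$. The pools $\alpha(f^-+\rho_1f^+)$ and $(1-\alpha)(f^-+\rho_2f^+)$ satisfy (C2) and sum to $f^d$. A pool of mass zero is omitted.

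For $\pi_1=1/2$, the quadratic is a positive multiple of $\rho(m-1)^2-(1+\rho)^2$, so this case applies. Its roots are $\zeta_m/(1-\zeta_m)$ and the reciprocal, and $\alpha=1-\zeta_m$. This is the stated rule.

**Case 2: $q(f^d)<0$.** Use one pool, containing every deficient stratum and each adequate stratum with probability $\lambda$. Then $\nu=(1-\lambda)f^d+\lambda f$. Since $X(f)=(\pi_1,\pi_0)^\top(\pi_1,\pi_0)$,

$$
q(\nu)=(1-\lambda)\{(1-\lambda)q(f^d)+\lambda h\},\qquad h=(\pi_0,-\pi_1)X(f^d)(\pi_0,-\pi_1)^\top .
$$

Take $\lambda=|q(f^d)|/\{h+|q(f^d)|\}$ if $h>0$, and $\lambda=1$ otherwise.

If $\pi_1>\pi_0$ and $m\to\infty$, then $q(f^d)\sim-\pi_0^2\pi_1^{2m-2}$, $h\sim m\pi_0^3\pi_1^{m-1}$ and $d_m\sim m\pi_0\pi_1^{m-1}$. Thus $\lambda/d_m\sim(m\pi_0)^{-2}$. The case $\pi_0>\pi_1$ is symmetric. ∎

### S3 Proof of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Fix a partition and block totals that have positive probability. Let $\mathcal O$ be the set of assignments with these totals. The Bernoulli law is constant on $\mathcal O$, so the stated condition is equivalent to conditional uniformity of $A$ on $\mathcal O$. Uniformity makes the permutation p-value valid.

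Conversely, for $a\in\mathcal O$, take the outcome vector $y=a$. The statistic $\sum_iA_iy_i$ has its unique maximum over $\mathcal O$ at $a$, where $p=1/|\mathcal O|$. Exactness bounds the conditional probability of each $a$ by $1/|\mathcal O|$, which forces uniformity. ∎

**Proof of Theorem 3.** Let $b_l$ be the $\mathrm{Bin}(l,\pi_1)$ mass function. Suppose stratum $k$ lies in a block with $l\ge m$ other patients and treated total $s$. By Lemma 1, the conditional probability that $T_k=t$ is $f_tb_l(s-t)/b_{l+m}(s)$. Hence there are $C_{l,s}\ge0$, not depending on $t$, with

$$
u(t)=\sum_{l\ge m}\sum_sC_{l,s}\,b_l(s-t).
$$

Consider a term with $b_l(s-1)>0$. Put $y_{l,s}=b_l(s)/b_l(s-1)$, so that $s/(l+1)=\pi_1/(\pi_1+\pi_0y_{l,s})$. Taking successive binomial ratios, and using that $\phi$ is nondecreasing and $l\ge m$, gives

$$
b_l(s-t)=b_l(s-1)\prod_{i=1}^{t-1}\phi\left(\frac{s-i}{l+1}\right)\ge b_l(s-1)\,\psi_t(y_{l,s}).
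$$

The function $\phi$ is also convex, and $y\mapsto\pi_1/(\pi_1+\pi_0y)$ is convex and decreasing. Each factor of $\psi_t$ is therefore nonnegative, nonincreasing and convex, and so is their product.

The weights $C_{l,s}b_l(s-1)/u(1)$ sum to one. Under them, $y_{l,s}$ has mean at most $u(0)/u(1)\le1/u(1)$. Jensen's inequality completes the proof. ∎

### S4 Proof of Theorem 4

Let $F=f*f$ be the $\mathrm{Bin}(2m,\pi_1)$ mass function, and put $j=\lfloor(m+1)\pi_1\rfloor$. Define $\gamma(\pi)=\exp\{-2\,\mathrm{KL}(\pi/2\,\|\,\pi)\}$, using the Bernoulli divergence. Convexity of the divergence shows that $\gamma(\pi)$ is nonincreasing and lies in $(1-\pi,1)$. We have $\gamma=\gamma(\pi_*)$. For $s=m\pi_1+O(1)$, Stirling's formula gives

$$
f_s\asymp m^{-1/2},\qquad F_s\asymp m^{-1/2}\gamma(\pi_1)^m.\tag{S2}
$$

Throughout, $m$ is sufficiently large.

**(a) Lower bound.** Label the arms so that $\pi_1=\pi_*$. Either hypothesis gives $u(1)\to1$. Since $\pi_1\ge j/(m+1)$, we have $\psi_t(1)\ge f_{j-t}/f_{j-1}$. By Theorem 3 and continuity of $\psi_t$,

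$$
\liminf_{K\to\infty}\sum_tf_tu(t)\ge\frac{F_j-f_0f_j}{f_{j-1}}\ge\frac{F_j}{2f_{j-1}}\asymp\gamma^m .
$$

For the upper bound, we build an artificial design in which every block is adequate and completely randomized. We then show that rejection sampling extracts it from the actual design with probability tending to one.

**(b) Block frequencies.** Call $T_k$ the *type* of stratum $k$. Let $\mathcal D=\{0,1,m-1,m\}$ and $\mathcal G=\{2,\dots,m-2\}$. Put $s_1=j-1$, $s_2=j+2$ and

$$
y_s=\frac{f_s}{f_{s-1}}=1+\frac{(m+1)\pi_1-s}{s\pi_0}.
$$

Both $y_{s_1}-1$ and $1-y_{s_2}$ are positive and of order $1/m$. There are thus $\alpha_1,\alpha_2$, bounded away from zero, with $\sum_i\alpha_i=\sum_i\alpha_iy_{s_i}=1$. Set

$$
c_{s_i}=\alpha_i/f_{s_i-1}\asymp\sqrt m,\qquad u_t^-=\sum_{i=1}^2c_{s_i}f_{s_i-t}.
$$

Then $u_0^-=u_1^-=1$. Since $y_{s_i-1}-y_{s_i}=(m\pi_1\pi_0)^{-1}+O(m^{-2})$,

$$
u_2^-=\sum_i\alpha_i/y_{s_i-1}=1-(m\pi_1\pi_0)^{-1}+O(m^{-2}).
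$$

Because $f$ is nondecreasing up to $j$, $u_t^-$ is nonincreasing for $t\ge2$.

Exchanging the arms gives two more treated totals $s_3,s_4=m+m\pi_1+O(1)$, with coefficients $c_{s_3},c_{s_4}$ and a function $u^+$. The supports of $u^-$ and $u^+$ overlap only at $t=m\pi_1+O(1)$, where both are exponentially small. With $\mathcal S=\{s_1,\dots,s_4\}$, it follows that

$$
u_t:=\sum_{s\in\mathcal S}c_sf_{s-t}\quad\text{satisfies}\quad u_t=1\text{ on }\mathcal D,\qquad u_t\le1-c/m\text{ on }\mathcal G.\tag{S3}
$$

We use $m+1$ kinds of blocks $\beta$, all adequate:

- a single stratum of type $t\in\mathcal G$, with frequency $a_\beta=f_t(1-u_t)$;
- a pair of strata with treated total $s\in\mathcal S$, with frequency $a_\beta=c_sF_s/2$.

Let $X_\beta\in\mathbb Z^{m+1}$ count the types in a completely randomized block of kind $\beta$. For a pair, $E(X_{\beta t})=2f_tf_{s-t}/F_s$. Hence $\sum_\beta a_\beta E(X_\beta)=f$.

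The vectors $E(X_\beta)$ form a basis of $\mathbb R^{m+1}$. Indeed, the single strata span the coordinates in $\mathcal G$. On $\mathcal D$, the pairs give two $2\times2$ diagonal blocks, which are nonsingular because $y_{s_1}\ne y_{s_2}$, and likewise for the other arm.

By (S2) for both arms, the fraction of strata in pairs is

$$
\sum_tf_tu_t=\sum_{s\in\mathcal S}c_sF_s\asymp\gamma^m.\tag{S4}
$$

**(c) A likelihood inequality.** For a probability vector $g$ on $\{0,\dots,m\}$, put $G=g*g$ and

$$
\lambda_\beta(g)=\log E\prod_t(g_t/f_t)^{X_{\beta t}},\qquad \ell(g)=\sum_\beta a_\beta\lambda_\beta(g).
$$

Thus $\lambda_\beta$ is $\log(g_t/f_t)$ for a single stratum and $\log(G_s/F_s)$ for a pair. We claim that, for some $\kappa=\kappa(m,\pi_1)>0$,

$$
\ell(g)\le-\kappa|g-f|^2\qquad\text{for all }g.\tag{S5}
$$

In words, $f$ uniquely maximizes the likelihood of the block totals. Gill et al. (1997) use a related link between likelihood maximization and coarsening at random. Here $\ell$ need not be concave, so we argue directly.

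Put $\varepsilon=\gamma^m$. If $\ell(g)<-\varepsilon$, then (S5) holds with $\kappa=\varepsilon/2$, so assume $\ell(g)\ge-\varepsilon$. Write $x\lesssim y$ for $x\le Cm^Cy$, with $C$ depending only on $\pi_1$. Set $\Delta=g-f$ and $h=g+f$. For $t\in\mathcal G$, set $\eta_t=|\sqrt{g_t}-\sqrt{f_t}|$, and let

$$
\mathcal E=\sum_{t\in\mathcal G}(1-u_t)\eta_t^2+\frac12\sum_{s\in\mathcal S}c_s\big(\sqrt{G_s}-\sqrt{F_s}\big)^2 .
$$

Then $|\eta|^2\lesssim\mathcal E$ by (S3), and $|\Delta_t|\le\sqrt{2h_t}\,\eta_t$ on $\mathcal G$.

Apply $x\log(y/x)\le y-x-(\sqrt y-\sqrt x)^2$ to each term of $\ell$, and use $G-F=2f*\Delta+\Delta*\Delta$. The linear terms add to $\sum_t\Delta_t=0$, leaving

$$
\ell(g)\le\frac12\sum_{s\in\mathcal S}c_s(\Delta*\Delta)_s-\mathcal E.\tag{S6}
$$

*Localization.* Since $G_s\le1$, the pairs contribute at most $Cm\varepsilon$ to $\ell$. Applying the logarithmic inequality to the single strata alone gives

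$$
-\varepsilon\le Cm\varepsilon+\sum_tu_tf_t-\sum_tu_tg_t-\sum_{t\in\mathcal G}(1-u_t)\eta_t^2 .
$$

By (S3) and (S4), $\sum_{t\in\mathcal D}g_t\lesssim\varepsilon$ and $|\eta|^2\lesssim\varepsilon$. As $g_t\le2f_t+2\eta_t^2$ on $\mathcal G$, we have $h\le3f+e$ for a vector $e\ge0$ of total mass $\lesssim\varepsilon$. Therefore

$$
(h*h)_s\lesssim\varepsilon\qquad(s\in\mathcal S).\tag{S7}
$$

*The deficient coordinates.* For $s\in\mathcal S$, (S7) and the definition of $\mathcal E$ give $|(\Delta*h)_s|=|G_s-F_s|\lesssim\sqrt{\varepsilon\mathcal E}$. By Cauchy-Schwarz and $h\le2$,

$$
\sum_{t\in\mathcal G}|\Delta_t|h_{s-t}\le2|\eta|\sqrt{(h*h)_s}\lesssim\sqrt{\varepsilon\mathcal E}.
$$

It follows that $|\Delta_0h_s+\Delta_1h_{s-1}|\lesssim\sqrt{\varepsilon\mathcal E}$ for $s=s_1,s_2$. The coefficients of this linear system differ from $2f_s$ and $2f_{s-1}$ by $\lesssim\sqrt\varepsilon$. Up to an exponentially small error, its determinant is

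$$
4f_{s_1-1}f_{s_2-1}(y_{s_1}-y_{s_2})\asymp m^{-2}.
$$

Solving the system, and repeating the argument for the other arm, yields $|\Delta_t|\lesssim\sqrt{\varepsilon\mathcal E}$ on $\mathcal D$. In particular, $|\Delta|^2\lesssim\mathcal E$.

*The quadratic term.* No $s\in\mathcal S$ is a sum of two elements of $\mathcal D$. The terms of $(\Delta*\Delta)_s$ with one index in $\mathcal D$ contribute $\lesssim\sqrt{\varepsilon\mathcal E}\,|\eta|$. By (S7), the remaining terms contribute at most

$$
2\sum_{t,\,s-t\in\mathcal G}\sqrt{h_th_{s-t}}\,\eta_t\eta_{s-t}\lesssim\sqrt\varepsilon\,|\eta|^2 .
$$

The first term of (S6) is thus $\lesssim\sqrt\varepsilon\,\mathcal E$, which is at most $\mathcal E/2$ for large $m$. Hence $\ell(g)\le-\mathcal E/2$, proving (S5).

**(d) The artificial design.** From now on $m$ is fixed, and constants may depend on it. Let

$$
H=\Big\{z\in\mathbb R^{m+1}:\sum_tz_t=0\Big\},\qquad \Sigma=\operatorname{diag}(f)-ff^\top,\qquad \Gamma=\sum_\beta a_\beta\operatorname{cov}(X_\beta).
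$$

For $g_t\propto f_te^{z_t}$ with $z\in H$, we have $\ell(g)=z^\top(\Gamma-\Sigma)z/2+O(|z|^3)$ and $g-f=\Sigma z+O(|z|^2)$. By (S5), $\Sigma-\Gamma$ is positive definite on $H$.

Define a *cell* to be two strata generated as follows. With probability $c_sF_s$, they form a pair with total $s\in\mathcal S$. Otherwise they form two single blocks, with independent types drawn proportionally to $f_t(1-u_t)$.

The type count $X_0$ of a cell has mean $2f$. Differences of its support points generate $H\cap\mathbb Z^{m+1}$, because any two adequate types can occur together and each deficient type can occur with an adequate one. Put $\Gamma_0=\operatorname{cov}(X_0)/2$, and define $\lambda_0$ from $X_0$ as in (c). The polynomial $e^{\lambda_0(g)}$ is quadratic, with value 1 and gradient $(2,\dots,2)$ at $f$. Hence $\lambda_0(g)\le C_0|g-f|^2$ for all probability vectors $g$.

Choose $\omega>0$ so small that $(1-\omega)\kappa-\omega C_0/2\ge\kappa/2$ and

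$$
\Omega=\Sigma-(1-\omega)\Gamma-\omega\Gamma_0
$$

is positive definite on $H$. Fix $R>0$, and let $p_R=P\{|N(0,\Omega)|\le R\}$. For large $K$, define a law $Q$ of $(\Pi,A)$ in four steps.

1. Draw $\xi$ from $N(0,\Omega)$ conditioned on $|\xi|\le R$, and expand it as $\xi=\sum_\beta\xi_\beta E(X_\beta)$.
2. Draw the block kinds of $I=\lfloor\omega K/2\rfloor$ independent cells.
3. Add $k_\beta=(1-\omega)Ka_\beta+\sqrt K\xi_\beta+O(1)$ blocks of each kind, rounding so that there are $K$ strata in all. This is possible because $\xi\in H$ and every $a_\beta>0$.
4. Place the $K$ strata uniformly at random into these blocks. Completely randomize each block, independently, with its prescribed total.

Let $N$ count the types of all $K$ strata. The law of $A$ is uniform on each level set of $N$, both under $Q$ and under the actual design $P$. Thus $Q(A=a)/P(A=a)=\Lambda\{N(a)\}$, where $\Lambda(x)=Q(N=x)/P(N=x)$.

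**(e) The likelihood ratio.** We show that

$$
\limsup_{K\to\infty}\max_x\Lambda(x)\le1/p_R.\tag{S8}
$$

We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22). Let $S_i$ be a sum of $i$ independent copies of a bounded vector whose support differences generate a lattice of rank $m$. Then

$$
i^{m/2}P(S_i=x)-\varphi\{(x-ES_i)/\sqrt i\}\to0
$$

uniformly over the lattice coset containing $S_i$. Here $\varphi$ is the matching centered normal density, with volume normalized so that the lattice has covolume one.

Write $z=(x-Kf)/\sqrt K$ and $g=x/K$.

*Bounded $z$.* The counts from step 3, centered at $(K-2I)f$ and divided by $\sqrt K$, converge in law to $\xi$ plus an independent $N\{0,(1-\omega)\Gamma\}$ vector. Condition on these counts and apply the local limit theorem to the cells. Normal densities are bounded and Lipschitz, so $K^{m/2}Q(N=x)$ is uniformly approximated by the density at $z$ of

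$$
\xi+N\{0,(1-\omega)\Gamma+\omega\Gamma_0\}.
$$

This density is at most $\varphi_\Sigma(z)/p_R$. Also $K^{m/2}P(N=x)=\varphi_\Sigma(z)+o(1)$ uniformly. Hence $\Lambda(x)\le1/p_R+o(1)$ uniformly on bounded sets of $z$.

*Large $z$.* Multiply the numerator and denominator of $\Lambda(x)$ by $\prod_t(g_t/f_t)^{x_t}$, with $0^0=1$. The denominator becomes the $\mathrm{Multinomial}(K,g)$ probability of its mean, which is at least $cK^{-m/2}$ by Stirling's formula. Therefore

$$
\Lambda(x)\le CK^{m/2}\,E_\xi\{e^{\Psi}Q_g(N=x\mid\xi)\},\qquad
\Psi=I\lambda_0(g)+\sum_\beta k_\beta\lambda_\beta(g).\tag{S9}
$$

Here $Q_g$ reweights each independent cell or block by $\prod_t(g_t/f_t)^{X_t}$ and normalizes. A term with $\Psi=-\infty$ is zero.

Suppose first that $2^{-1/4}\le g_t/f_t\le2^{1/4}$ for all $t$. The reweighted law of a cell is then at least half the original law. The cell sum consequently contains a $\mathrm{Bin}(I,1/2)$ number of independent cells with the original law, and the local limit theorem gives $Q_g(N=x\mid\xi)\le CK^{-m/2}$. In this region $|\lambda_\beta(g)|\le C|g-f|$, so (S5) gives $\Psi\le-\kappa|z|^2/2+C_R|z|$. By (S9), $\Lambda(x)\le1$ once $|z|$ exceeds a constant.

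Outside this region, $|g-f|$ is bounded below. Each $\lambda_\beta$ is bounded above. For a suitable $C_R$, each $k_\beta-(1-\omega)(K-C_R\sqrt K)a_\beta$ is nonnegative and $O(\sqrt K)$. Hence (S5) gives $\Psi\le-cK+O(\sqrt K)$, and (S9) tends to zero uniformly. This proves (S8).

**(f) The rule.** Let $\Lambda^*=\max_x\Lambda(x)\ge1$. Given $A=a$, select each partition $\Pi$ with probability

$$
\frac{Q(\Pi,A=a)}{\Lambda^*P(A=a)}.
$$

These probabilities sum to $\Lambda\{N(a)\}/\Lambda^*\le1$. With the remaining probability, pool nothing.

The displayed probability depends on $a$ only through the block totals of $\Pi$. The remaining probability depends only on the stratum totals, which are the block totals when nothing is pooled. By Lemma 1, the rule is exact.

The first branch is taken with probability $1/\Lambda^*$. Given that branch, $(\Pi,A)$ has law $Q$, so every block is adequate and contains at most two strata. For each fixed $R$, the expected pooled fraction under $Q$ tends to (S4). By (S8), we can let $R=R_K\to\infty$ slowly enough that this limit persists and $\Lambda^*\to1$. This proves the upper bound. ∎

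### S5 Proof of Corollary 2 and Proposition 1

**Proof of Corollary 2.** Let $\bar m$ bound the sizes. Without looking at $A$, merge strata into groups with sizes in $[m_0,m_0+\bar m)$. Put the leftover strata and $\lceil\sqrt n\rceil$ groups into one block. Add to that block every size class with fewer than $\sqrt n$ remaining groups. The block has order $\sqrt n$ patients, so it is adequate with probability tending to one. Apply Theorem 4 independently to each of the boundedly many remaining classes. The combined rule is exact by Lemma 1.

If $\Pi$ is independent of $A$ and has mean block size $\bar n$, Jensen's inequality gives

$$
P(\text{all blocks adequate}\mid\Pi)\le\exp\Big(-\sum_B\pi_1^{n_B}\Big)\le\exp\{-(n/\bar n)\pi_1^{\bar n}\}.
$$

This tends to zero uniformly over $\bar n\le c\log n$ when $c<1/\log(1/\pi_1)$. ∎

**Proof of Proposition 1.** Let $C_B$ be the projection that centers a vector within block $B$ and sets it to zero elsewhere. Put $\tilde A=\sum_BC_BA$ and $v_B=w_B/(n_B-1)$. Then $S=\tilde A^\top y$ and $V_{\rm MH}=\sum_Bv_By^\top C_By$.

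By symmetry, the coordinates of $E(\tilde A)$ are equal. They sum to zero, so $E(S)=0$. The required difference is therefore $y^\top\Xi y$, where

$$
\Xi=E\Big(\tilde A\tilde A^\top-\sum_Bv_BC_B\Big).
$$

This matrix annihilates constants, and it has trace zero because $|\tilde A|^2=W$. By symmetry, an entry depends only on whether its two patients coincide, share a stratum, or lie in different strata. Hence $\Xi$ acts as a scalar on the within-stratum contrasts and as another scalar on the between-stratum contrasts.

Its trace on the within-stratum contrasts is

$$
E\sum_k\frac{T_k(m-T_k)}m-E\sum_Bv_B\frac{n_B(m-1)}m
=\frac{m-1}m\left\{n\pi_1\pi_0-E\sum_B\frac{n_{1B}n_{0B}}{n_B-1}\right\}.
$$

Its trace on the between-stratum contrasts is the negative of this. Dividing by the dimensions $K(m-1)$ and $K-1$ gives the two eigenvalues, and the formula follows. ∎

## References

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

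Basse, G. W., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. *Biometrika* 106.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. *JRSS B* 80.

Fuller, W. A. (1966). Estimation employing post strata. *JASA* 61.

Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*. Springer.

Glimm, E. (2026). The Cochran-Mantel-Haenszel test as a test of the average treatment effect in stratified randomized trials. arXiv:2610.01362.

Greenland, S. and Robins, J. M. (1985). Estimation of a common effect parameter from sparse follow-up data. *Biometrics* 41.

Heitjan, D. F. and Rubin, D. B. (1991). Ignorability and coarse data. *Annals of Statistics* 19.

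Kim, J. J., Li, J. and Valliant, R. (2007). Cell collapsing in poststratification. *Survey Methodology* 33.

Little, R. J. A. (1993). Post-stratification: a modeler's perspective. *JASA* 88.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute* 22.

Miratrix, L. W., Sekhon, J. S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *JRSS B* 75.

Pashley, N. E., Basse, G. W. and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. *Journal of Causal Inference* 9. arXiv:2008.01029.

Pashley, N. E. and Miratrix, L. W. (2021). Insights on variance estimation for blocked and matched pairs designs. *Journal of Educational and Behavioral Statistics* 46.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *JRSS B* 86.

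Qiu, X., Qian, Y., Yi, J., Wang, J., Du, Y., Yi, Y. and Ye, T. (2024). Clarifying the role of the Mantel-Haenszel risk difference estimator in randomized clinical trials. arXiv:2408.12541.
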